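\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\L{\mathrm{L}}
\def\E{\mathrm{E}}
\def\J{\mathcal{J}}
\def\LL{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{sp}

\title{Autonomous linear-quadratic optimal sampled-data control problems: spectral bounds on the number of sampling times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many sampling times are needed, and where they should be placed, for the optimal sampled-data control of an autonomous linear-quadratic problem to be nearly as good as the optimal permanent control, simultaneously for all initial states, constant targets and terminal weights. The answer involves an explicit number $\nu$, computed from the eigenvalues and the horizon $T$. For a controllable single-input system of dimension $n\geq2$ with no running cost on the state, the smallest worst-case relative loss with $N$ sampling intervals is $\min(1,\nu^2/N^2)$ up to absolute constant factors, and an explicit subdivision achieves this order. If the spectrum is real, then $\nu$ is of order $n$, whatever the stiffness and the horizon. If it is imaginary with largest frequency $\Omega$, then $\nu=n+\Omega T$. The upper bound holds for any number of inputs. It extends to running costs on the state, provided that the Hamiltonian eigenvalues are included in $\nu$, with an additional gain factor that cannot be omitted.
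\end{abstract}

\section{Introduction}\label{secintro}

A digital device cannot modify a control at every instant. It produces a \textit{sampled-data control}, which is held constant between finitely many \textit{sampling times}, while the state evolves in continuous time. The best sampled-data control costs at least as much as the best \textit{permanent} (that is, unrestricted) control, and the difference depends on the number and on the position of the sampling times.

For Linear-Quadratic Optimal Control Problems (in short, LQOCPs), Bourdin and Tr\'elat \cite{BT1} proved that the optimal sampled-data controls converge to the optimal permanent control along arbitrary subdivisions whose mesh tends to zero. They also computed these controls by a Riccati recursion. Convergence was later extended to Riccati matrices and infinite horizons \cite{BT2}, and to nonlinear problems with a terminal constraint \cite{BT3}.

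The choice of the sampling times has been studied for a \textit{given} initial state and a given cost. A first-order optimality condition is established in \cite{BD}. Bini and Buttazzo \cite{BB} showed that, for first-order systems, the asymptotically optimal density of sampling times is proportional to $|\dot u^*|^{2/3}$, where $u^*$ is the optimal permanent control. The most general result in this direction that we know of is due to Colombo, Ibeas and Balaguer \cite{CIB}. For multivariable bilinear systems, near a smooth nondegenerate minimizer whose derivative does not vanish, they prove that the least excess cost with $N$ intervals is
\begin{equation}\label{eqCIB}
\frac{1}{24N^2}\Big(\int_0^T\langle R\dot u^*,\dot u^*\rangle^{1/3}\,dt\Big)^3+o(N^{-2}),
\end{equation}
where $R$ is the control weight. Such an expansion does not say how large $N$ has to be, and the corresponding subdivision changes with the initial state.

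The coefficients of the recursion of \cite{BT1} do not depend on the initial state, so it is natural to choose the subdivision once and for all as well. We therefore measure a subdivision by its largest relative loss over all initial states, constant targets and terminal weights. For autonomous LQOCPs, this leads to two questions.
\begin{enumerate}
\item How many sampling times are sufficient, and where should they be placed? We define a number $\nu$ and a subdivision with $N$ intervals, both explicit in terms of the eigenvalues and of the horizon $T$. When there is no running cost on the state, the loss is at most $C\nu^2/N^2$ for every $N$, where $C$ is an absolute constant (Theorem~\ref{thmenergy}). With a running cost on the state, the same bound holds once the eigenvalues of the Hamiltonian matrix are included, up to a factor depending on an $\L^2$-gain (Theorem~\ref{thmgeneral}).
\item How many are necessary? For \textit{every} controllable single-input system of dimension $n\geq2$ with no running cost on the state, every subdivision with $N$ intervals has a loss of at least $c\min(1,\nu^2/N^2)$, where $c>0$ is absolute (Theorem~\ref{thmenergy}).
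\end{enumerate}
In the latter setting, a small loss $\delta$ thus requires a number of intervals of exact order $\nu/\sqrt\delta$. For a real spectrum this is $n/\sqrt\delta$, independently of the sizes and signs of the eigenvalues and of the horizon. This can be compared with Feldbaum's theorem, according to which time-optimal controls of such systems have at most $n$ intervals of constancy (see \cite{pont}). For an imaginary spectrum one finds the Nyquist-type count $\nu=n+\Omega T$.

Both questions reduce to the approximation of exponential sums by step functions, for which we obtain the sharp order (Theorem~\ref{thmapprox}). The main tool is a weighted Bernstein inequality valid for arbitrary complex exponents (Proposition~\ref{propbern}). Bernstein and Markov inequalities for exponential sums, and their use in the discretization of norms, are classical (see \cite{BE,Erd,Kroo} and references therein). To our knowledge, a weight whose integral has the optimal order for each given list of exponents was not available. We use Carleson's idea of integrating along a contour on which a Blaschke product is bounded from below (see \cite{Gar}). Related level sets appear in Baranov's Bernstein inequalities for model spaces \cite{Bar}, where the derivative is taken in frequency rather than in time.

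Section~\ref{secloss} contains the reduction, Section~\ref{secmain} the main results and some examples, and Section~\ref{secproofs} the proof of Theorem~\ref{thmapprox}.

\section{Relative loss of optimal sampled-data controls}\label{secloss}

Throughout the paper, $T>0$, $|\cdot|$ is the Euclidean norm and $\Vert\cdot\Vert$ is the norm of $\L^2(0,T)$. The letters $c$, $C$, with or without indices, denote positive \textit{absolute} constants, and those without indices may change from line to line. A \textit{list} is a finite family of complex numbers, counted with multiplicity. Multiplicities add up in unions, and $|\Lambda|$ is the length of the list $\Lambda$. We write $\spec(M)$ for the list of eigenvalues of a square matrix $M$.

\subsection{Preliminaries on autonomous LQOCPs}

We consider the system
$$ \dot q=Aq+Bu+\omega,\qquad q(0)=q_0, $$
with $q(t)\in\R^n$ and $u(t)\in\R^m$, and the cost
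\begin{multline*}
\J(u):=\frac12\big\langle S(q(T)-q_T),q(T)-q_T\big\rangle\\
+\frac12\int_0^T\big\langle W(q-x),q-x\big\rangle+\big\langle R(u-v),u-v\big\rangle\,dt .
\end{multline*}
All data are constant. The matrices $S$ and $W$ are symmetric positive-semidefinite, and $R$ is symmetric positive-definite.

Let $\Delta_N$ be the set of subdivisions $h$ of the form $0=s_0<s_1<\dots<s_N=T$. Let $\E_h$ be the space of controls that are constant on each $[s_i,s_{i+1})$. We denote by $\Pi_h$ the operator of averaging on these intervals, which is an orthogonal projection in $\L^2$.

The cost has a unique minimizer $u^*$ on $\L^2([0,T],\R^m)$ and a unique minimizer $u_h^*$ on $\E_h$ (see \cite{BT1}). Moreover $u^*=v+R^{-1}B^\top p$, where the optimal state and costate satisfy
\begin{equation}\label{eqham}
\frac{d}{dt}\begin{pmatrix}q\\p\end{pmatrix}=H\begin{pmatrix}q\\p\end{pmatrix}+\begin{pmatrix}Bv+\omega\\-Wx\end{pmatrix},
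\qquad H:=\begin{pmatrix}A&BR^{-1}B^\top\\W&-A^\top\end{pmatrix}.
\end{equation}
For fixed $A$, $B$, $W$, $R$ and $T$, the \textit{loss} of the subdivision $h$ is
$$ \LL(h):=\sup\frac{\J(u_h^*)-\J(u^*)}{\J(u_h^*)}\in[0,1], $$
where the supremum is over all $S$, $q_0$, $q_T$, $x$, $v$, $\omega$, with the convention $0/0=0$. Thus $\LL(h)\leq\delta<1$ means that $\J(u_h^*)\leq\J(u^*)/(1-\delta)$ for all these data.

Finally, let $\gamma\geq0$ be the smallest number such that
$$ \int_0^T\langle Wy,y\rangle\,dt\leq\gamma^2\int_0^T\langle Re,e\rangle\,dt
\quad\text{whenever}\quad \dot y=Ay+Be,\quad y(0)=y(T)=0 . $$

\subsection{Reduction to exponential sums}

For a list $\Lambda$, let $X_\Lambda$ be the space of complex solutions of $\prod_{\lambda\in\Lambda}(\frac{d}{dt}-\lambda)f=0$. If $\Lambda$ is nonempty, we set
$$ \eps(\Lambda,h):=\max_{f\in X_\Lambda\setminus\{0\}}\frac{\Vert f-\Pi_hf\Vert}{\Vert f\Vert}\in[0,1]. $$
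We also set $\Lambda_A:=\spec(-A)$ and $\Lambda_H:=\spec(H)\cup\spec(-A)\cup\{0\}$.

\begin{proposition}\label{propred}
Let $h\in\Delta_N$.
\begin{enumerate}
\item We have $\LL(h)\leq(1+\gamma^2)\,\eps(\Lambda_H,h)^2$.
\item If $W=0$, then $\LL(h)\leq\eps(\Lambda_A,h)^2$, with equality if $m=1$ and $(A,B)$ is controllable.
\end{enumerate}
\end{proposition}

\begin{proof}
Taking $R^{1/2}(u-v)$ as a new control, we assume that $R=\mathrm{Id}$ and $v=0$. Let $Y$ be the space of functions $t\mapsto B^\top e^{(T-t)A^\top}\zeta$, with $\zeta\in\R^n$. Two controls lead to the same final state if and only if their difference is orthogonal to $Y$.

Let $\Lambda:=\Lambda_H$ in the first case and $\Lambda:=\Lambda_A$ in the second one, and let $\eps:=\eps(\Lambda,h)$. The components of the elements of $Y$ belong to $X_\Lambda$. By \eqref{eqham}, so do those of $u^*$ (note that $u^*\in Y$ if $W=0$). The upper bounds are trivial if $\eps=1$, so let $\eps<1$. Then $\Vert\Pi_hg\Vert^2\geq(1-\eps^2)\Vert g\Vert^2$ on $Y$. Hence there exists $g\in Y$ such that
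$$ \langle\Pi_hg,f\rangle_{\L^2}=\langle u^*-\Pi_hu^*,f\rangle_{\L^2}\quad\text{for every }f\in Y. $$
The control $u:=\Pi_hu^*+\Pi_hg\in\E_h$ has the same final state as $u^*$. Taking $f=g$ gives
$$ \Vert\Pi_hg\Vert^2=\langle u^*-\Pi_hu^*,g-\Pi_hg\rangle_{\L^2}\leq\frac{\eps^2}{\sqrt{1-\eps^2}}\Vert u^*\Vert\,\Vert\Pi_hg\Vert, $$
and therefore
$$ \Vert u-u^*\Vert^2=\Vert u^*-\Pi_hu^*\Vert^2+\Vert\Pi_hg\Vert^2\leq\frac{\eps^2}{1-\eps^2}\Vert u^*\Vert^2 . $$
Since $\J$ is quadratic and stationary at $u^*$, and since $\Vert u^*\Vert^2\leq2\J(u^*)$, we get
$$ \J(u_h^*)-\J(u^*)\leq\frac{1+\gamma^2}{2}\Vert u-u^*\Vert^2\leq\frac{(1+\gamma^2)\eps^2}{1-\eps^2}\J(u^*). $$
It follows that $\LL(h)\leq(1+\gamma^2)\eps^2/(1+\gamma^2\eps^2)$. This proves both upper bounds, because $\gamma=0$ if $W=0$.

Assume now that $W=0$, $m=1$ and $(A,B)$ is controllable. Then $Y$ has dimension $n$, so it consists of all real elements of $X_{\Lambda_A}$. Thus there exists $f\in Y$, associated with some $\zeta\neq0$, such that $\Vert f\Vert=1$ and $\Vert\Pi_hf\Vert^2=1-\eps^2$. Take $q_0=\omega=0$, $\langle\zeta,q_T\rangle=1$ and $S=\zeta\zeta^\top/\eta$ with $\eta>0$. Then $2\J(u)=(\langle f,u\rangle_{\L^2}-1)^2/\eta+\Vert u\Vert^2$, so that $2\J(u^*)=1/(\eta+1)$ and $2\J(u^*_h)=1/(\eta+1-\eps^2)$. The relative loss is $\eps^2/(1+\eta)$, and we let $\eta$ tend to $0$.
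\end{proof}

\section{Number and position of the sampling times}\label{secmain}

\subsection{Some notations}\label{secnot}

The \textit{group delay} of a list $\Lambda$ and its nonincreasing envelope are
$$ \tau_\Lambda(\xi):=\sum_{\lambda\in\Lambda}\frac{2|\re\lambda|}{|i\xi-\lambda|^2}\quad(\xi\in\R),
\qquad \tau^*_\Lambda(\xi):=\sup_{|\xi'|\geq\xi}\tau_\Lambda(\xi')\quad(\xi>0), $$
where a term with $\lambda=i\xi$ is equal to $+\infty$. We define
\begin{equation}\label{eqnu}
\nu(\Lambda,T):=|\Lambda|+\int_0^\infty\min\big(T,\tau_\Lambda^*(\xi)\big)\,d\xi .
\end{equation}
One may think of $\tau^*_\Lambda(\xi)$ as the time during which frequencies above $\xi$ can persist in $X_\Lambda$, and of the integral as an area in the time-frequency plane.

The number $\nu(\Lambda,T)$ is subadditive in $\Lambda$, and it is unchanged if $\Lambda$ is replaced with $-\Lambda$ or $\overline\Lambda$. Let $\Omega:=\max_{\lambda\in\Lambda}|\im\lambda|$. Each exponent contributes at most $\pi$ to the integral of $\tau_\Lambda^*$ over $(\Omega,\infty)$, so
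\begin{equation}\label{eqbasic}
|\Lambda|\leq\nu(\Lambda,T)\leq(1+\pi)|\Lambda|+\Omega\min(T,\sup\tau_\Lambda).
\end{equation}

We now define the subdivision. For a nonempty list, with $\nu=\nu(\Lambda,T)$, set
$$ D(\xi):=\min\Big(T,\ \tau_\Lambda^*(\xi)+\frac{\nu^2}{T\xi^2}\Big),\qquad
w(t):=\int_0^\infty\Big(\frac{D(\xi)}{D(\xi)+t}\Big)^2d\xi, $$
and
$$ \varrho(t):=w\big(\min(t,T-t)\big),\qquad 0<t<T. $$
The function $D$ is positive and nonincreasing, it equals $T$ on $(0,\nu/T]$, and $\int_0^\infty w=\int_0^\infty D\leq3\nu$. The function $w$ is continuous and decreases from $+\infty$ to $0$ on $(0,\infty)$. In particular,
\begin{equation}\label{eqrho}
\varrho\geq w(T)\geq\frac{\nu}{4T}\qquad\text{and}\qquad\int_0^T\varrho\leq6\nu .
\end{equation}
We denote by $h_N(\Lambda)\in\Delta_N$ the subdivision whose $N$ intervals carry equal integrals of $\varrho$.

\subsection{Main results}

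\begin{theorem}\label{thmapprox}
Let $\Lambda$ be a nonempty list, $\nu:=\nu(\Lambda,T)$ and $N\geq1$. Then
$$ \eps(\Lambda,h_N(\Lambda))\leq C\,\frac{\nu}{N}. $$
If moreover $\overline\Lambda=\Lambda$ and $|\Lambda|\geq2$, then $\eps(\Lambda,h)\geq c\min(1,\nu/N)$ for every $h\in\Delta_N$.
\end{theorem}

Theorem~\ref{thmapprox} is proved in Section~\ref{secproofs}. Together with Proposition~\ref{propred} and the bound $\LL\leq1$, it gives the next two theorems.

\begin{theorem}\label{thmenergy}
Assume that $W=0$, and let $\nu:=\nu(\spec(A),T)$. For all $B$, $R$ and $N\geq1$,
$$ \LL(h_N(\Lambda_A))\leq C\min\Big(1,\frac{\nu^2}{N^2}\Big). $$
If moreover $m=1$, $n\geq2$ and $(A,B)$ is controllable, then
$$ \LL(h)\geq c\min\Big(1,\frac{\nu^2}{N^2}\Big)\qquad\text{for every }h\in\Delta_N . $$
\end{theorem}

\begin{theorem}\label{thmgeneral}
For all $A$, $B$, $W$, $R$ and $N\geq1$,
$$ \LL(h_N(\Lambda_H))\leq C\,(1+\gamma^2)\,\frac{\nu(\Lambda_H,T)^2}{N^2}. $$
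\end{theorem}

For $0<\delta<1$, let $N(\delta)$ be the least $N$ for which some $h\in\Delta_N$ satisfies $\LL(h)\leq\delta$. We write $\asymp$ for two-sided bounds with absolute constants.

\begin{corollary}\label{cor}
There exists an absolute constant $\delta_0>0$ such that the following holds. Assume that $W=0$, $m=1$, $n\geq2$, that $(A,B)$ is controllable and that $0<\delta\leq\delta_0$. Then $N(\delta)\asymp\nu(\spec(A),T)/\sqrt\delta$. In particular:
\begin{enumerate}
\item if the eigenvalues of $A$ are real, then $N(\delta)\asymp n/\sqrt\delta$;
\item if they lie on the imaginary axis, with largest modulus $\Omega$, then $N(\delta)\asymp(n+\Omega T)/\sqrt\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta_0$ smaller than the constant $c$ of Theorem~\ref{thmenergy}. In the first case, \eqref{eqbasic} gives $n\leq\nu\leq(1+\pi)n$. In the second case, $\tau^*$ is infinite on $(0,\Omega]$ and zero beyond, so $\nu=n+\Omega T$.
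\end{proof}

\begin{remark}
If $A$ has no eigenvalue on the imaginary axis, then the right-hand side in Theorem~\ref{thmgeneral} is bounded independently of $T$, even if $A$ is unstable. Indeed, extending $y$ and $e$ by zero, the Plancherel theorem gives
$$ \gamma\leq\sup_{\xi\in\R}\big|W^{1/2}(i\xi-A)^{-1}BR^{-1/2}\big| $$
in operator norm. An eigenvector $(q,p)$ of $H$ for an eigenvalue $i\xi$ would satisfy $\bar q^\top Wq+\bar p^\top BR^{-1}B^\top p=0$, hence $Aq=i\xi q$ and $A^\top p=-i\xi p$, which is impossible. Subadditivity and \eqref{eqbasic} then give
$$ \nu(\Lambda_H,T)\leq(1+\pi)(3n+1)+2\sum_{\lambda\in\spec(H)\cup\spec(A)}\frac{|\im\lambda|}{|\re\lambda|}. $$
\end{remark}

\begin{remark}
The coefficient in \eqref{eqCIB} can be bounded without $\gamma$. By the H\"older inequality, \eqref{eqrho} and Proposition~\ref{propbern} below, applied to the components of $R^{1/2}(u^*-v)$, every autonomous LQOCP satisfies
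$$ \Big(\int_0^T\langle R\dot u^*,\dot u^*\rangle^{1/3}dt\Big)^3\leq\Big(\int_0^T\varrho\Big)^2\int_0^T\frac{\langle R\dot u^*,\dot u^*\rangle}{\varrho^2}\,dt\leq C\,\nu(\Lambda_H,T)^2\,\J(u^*). $$
\end{remark}

\subsection{Some simple examples}\label{secex}

\paragraph{Periodic sampling.} In the setting of Corollary~\ref{cor}, let $\lambda\neq0$ be a real eigenvalue of $A$ and let $h\in\Delta_N$ be uniform. For $f(t)=e^{-\lambda t}$, one computes $\Vert\Pi_hf\Vert^2/\Vert f\Vert^2=\tanh(a)/a$ with $a=|\lambda|T/(2N)$. Hence $\LL(h)\leq1/2$ requires $N\geq|\lambda|T/4$. For a real spectrum, the subdivision $h_N(\Lambda_A)$ reaches the same loss with $N\leq Cn$, however large $|\lambda|T$ is.

\paragraph{Damped oscillators.} If the eigenvalues are $-1+ij$ for $j=-k,\dots,k$, then $\sup\tau\leq2+2\pi$, and \eqref{eqbasic} gives $\nu\asymp k$ for every $T$. If they are $-1\pm ik$, each with multiplicity $k$, then $2k\leq\tau^*\leq4k$ on $(0,k]$, so $\nu\asymp k^2$ for $T\geq k$. These two systems have the same damping, the same largest frequency and almost the same dimension, but the second one needs about $k$ times more sampling times.

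\paragraph{The factor $1+\gamma^2$ cannot be omitted.} Take $T=1$, $\dot q_1=q_2$, $\dot q_2=u$, $q(0)=(1,-1)$ and
$$ \J(u)=\frac12\int_0^1y^2+ru^2\,dt,\qquad y:=q_1+q_2,\qquad 0<r\leq\frac14 . $$
The eigenvalues of $H$ solve $rz^4-z^2+1=0$. They are real, so $\nu(\Lambda_H,1)\leq7(1+\pi)$. The control $e^{-t}$ gives $y=0$, hence $\J(u^*)\leq r/4$.

Now let $h\in\Delta_N$ and $u\in\E_h$. From $\dot q_1=-q_1+y$ we get $q_1\geq e^{-1}-\Vert y\Vert$ on $[0,1]$. On a sampling interval of length at least $1/N$, the functions $q_1$ and $y$ are polynomials of degree at most two. On this interval $q_1=y-\dot y+\ddot y$, so $|q_1|\leq K_N\Vert y\Vert$, where $K_N$ depends only on $N$. Thus $\Vert y\Vert\geq e^{-1}/(1+K_N)$. For each fixed $N$, it follows that $\inf_{\Delta_N}\LL$ tends to $1$ as $r$ tends to $0$.

\section{Proofs}\label{secproofs}

In this section $\Lambda$ and $T$ are fixed, $\ell:=|\Lambda|\geq1$, and $\nu$, $D$, $w$, $\varrho$ are as in Section~\ref{secnot}. We make no attempt to optimize the constants.

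\subsection{Preliminaries on decaying exponential sums}\label{sechalf}

Let $\Vert\cdot\Vert_+$ be the norm of $\L^2(0,\infty)$. The Laplace transform $g\mapsto\hat g$ is an isometry from $\L^2(0,\infty)$ onto the Hardy space $\mathcal H^2$ of the right half-plane, with $\Vert G\Vert_{\mathcal H^2}^2=\frac1{2\pi}\int_\R|G(i\xi)|^2d\xi$.

We use the Carleson embedding theorem \cite[Chapter~II]{Gar} in the following form. Let $\Gamma$ be a finite union of segments in the open right half-plane, whose length inside every square $(0,a]+i[b,b+a]$ is at most $Ca$. Then
\begin{equation}\label{eqcarleson}
\int_\Gamma|G|^2|dz|\leq C\Vert G\Vert_{\mathcal H^2}^2,\qquad
\Big\Vert\, t\mapsto\int_\Gamma e^{-zt}\varphi(z)\,dz\Big\Vert_+^2\leq C\int_\Gamma|\varphi|^2|dz|,
\end{equation}
for all $G\in\mathcal H^2$ and $\varphi\in\L^2(\Gamma)$. The second inequality is the dual of the first one.

Let $\Sigma$ be a list in the open left half-plane. The Blaschke product
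$$ \Theta(z):=\prod_{\lambda\in\Sigma}\frac{z+\bar\lambda}{z-\lambda} $$
satisfies $|\Theta|\leq1$ in the right half-plane, $|\Theta(i\xi)|=1$ and $\Theta'(i\xi)/\Theta(i\xi)=-\tau_\Sigma(\xi)$. For $g\in X_\Sigma$, the function $r(z):=\overline{\hat g(-\bar z)}$ is rational and strictly proper, with denominator $\prod(z+\bar\lambda)$. Hence
\begin{equation}\label{eqG}
G:=\Theta r\in\mathcal H^2\qquad\text{and}\qquad\Vert G\Vert_{\mathcal H^2}=\Vert g\Vert_+ .
\end{equation}

\begin{lemma}\label{lemdelay}
For every $g\in X_\Sigma$, we have $\int_0^\infty t|g(t)|^2dt\leq(\sup\tau_\Sigma)\Vert g\Vert_+^2$.
\end{lemma}

\begin{proof}
Write $G=\hat g_1$. Since $r(i\xi)=\int_0^\infty e^{i\xi t}\overline{g(t)}\,dt$, the Plancherel theorem gives
$$ \frac1{2\pi}\int_\R(r'\bar r)(i\xi)\,d\xi=\int_0^\infty t|g|^2dt,\qquad
\frac1{2\pi}\int_\R(G'\bar G)(i\xi)\,d\xi=-\int_0^\infty t|g_1|^2dt\leq0 . $$
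On the imaginary axis, $r'\bar r=G'\bar G+\tau_\Sigma|r|^2$. It remains to integrate this identity.
\end{proof}

\begin{lemma}\label{lemhalf}
Let $\kappa:=10^6$. If $\tau_\Sigma^*\leq\kappa D$, then $\Vert\dot g/w\Vert_+\leq C\Vert g\Vert_+$ for every $g\in X_\Sigma$.
\end{lemma}

\begin{proof}
\textit{\textbf{1.} A lower bound for $|\Theta|$.} Let $z=\eta+i\xi$ with $\eta>0$ and $\eta\tau_\Sigma(\xi)\leq1/2$. For $\lambda\in\Sigma$ and $\alpha:=|\re\lambda|$, we have
$$ |z-\lambda|^2=|z+\bar\lambda|^2+4\eta\alpha,\qquad |z+\bar\lambda|^2\geq|i\xi-\lambda|^2-2\eta\alpha\geq\tfrac12|i\xi-\lambda|^2 . $$
Using $\log(1+a)\leq a$ and summing over $\lambda$, we get
\begin{equation}\label{eqtheta}
|\Theta(\eta+i\xi)|\geq e^{-2\eta\tau_\Sigma(\xi)}.
\end{equation}

\textit{\textbf{2.} The contour.} Write $|z|_\infty:=\max(|\re z|,|\im z|)$, and set
$$ \eta_k:=\frac{1}{8\kappa D(2^k)},\qquad Q_k:=\{z\mid 2^k\leq|z|_\infty\leq2^{k+1},\ \re z\geq\eta_k\}. $$
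Let $Q$ be the union of the $Q_k$ over those $k\in\Z$ for which $\eta_k<2^{k+1}$. There are finitely many such $k$, because $\sum_k2^kD(2^k)\leq2\int_0^\infty D$.

We claim that $Q$ contains every $z=\eta+i\xi$ with $\eta>0$ and $|\Theta(z)|<1/4$. Choose $k$ with $2^k\leq|z|_\infty\leq2^{k+1}$. Either $|\xi|\geq2^k$ or $\eta\geq2^k$. In both cases there exists $\xi'$ with $|\xi'|\geq2^k$ and $|\xi'-\xi|\leq\eta$. The point $z':=\eta+i\xi'$ satisfies $|z-z'|/|z+\overline{z'}|\leq1/2$, so the Schwarz--Pick lemma gives
$$ |\Theta(z')|\leq\frac{1/4+1/2}{1+1/8}=\frac23<e^{-1/4}. $$
By \eqref{eqtheta}, we have $1/8<\eta\tau_\Sigma(\xi')\leq\eta\kappa D(2^k)$. Thus $\eta_k<\eta\leq2^{k+1}$, which proves the claim.

Since the set $\{|\Theta|<1/4\}$ is open, the zeros of $\Theta$ are interior to $Q$, and $|\Theta|\geq1/4$ on the positively oriented boundary $\Gamma$ of $Q$. We split $\Gamma$ into disjoint parts $\Gamma_k\subset\partial Q_k$.

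Each $\partial Q_k$ consists of at most eight horizontal or vertical segments, of total length at most $C2^k$. A square of side $a$ meets at most three of the $Q_k$ with $2^k\geq a$, and each of them contributes a length of at most $8a$. The other ones contribute at most $\sum_{2^k<a}C2^k\leq Ca$. Hence \eqref{eqcarleson} applies to $\Gamma$.

\textit{\textbf{3.} Summation over scales.} Let $G$ be as in \eqref{eqG}, and let $a_k^2:=\int_{\Gamma_k}|G|^2|dz|$. Then $\sum a_k^2\leq C\Vert g\Vert_+^2$. By the residue theorem,
$$ \overline{g(t)}=-\frac1{2\pi i}\int_\Gamma e^{-zt}\,\frac{G(z)}{\Theta(z)}\,dz . $$
We differentiate, and apply the second inequality of \eqref{eqcarleson} to $\varphi=ze^{-zt}G/\Theta$ restricted to $\Gamma_k$. This yields
$$ \Vert\dot g\Vert_{\L^2(t,\infty)}\leq C\sum_k2^ke^{-\eta_kt}a_k\qquad(t>0). $$
Since $D$ is nonincreasing, $w(t)\geq2^k(1+t/D(2^k))^{-2}\geq c\,2^ke^{-\eta_kt/2}$. Therefore
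$$ 2^ke^{-\eta_kt}\leq C\min\big(2^k,\,2^{-k}w(t)^2\big). $$
The intervals $I_j:=\{t>0\mid 2^j<w(t)\leq2^{j+1}\}$, $j\in\Z$, form a partition of $(0,\infty)$. Taking for $t$ the left endpoint of $I_j$, we obtain
$$ \Vert\dot g/w\Vert_{\L^2(I_j)}\leq C\sum_k2^{-|k-j|}a_k . $$
Young's convolution inequality in $\ell^2(\Z)$ concludes the proof.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thmapprox}}

On a bounded interval, the growing and the decaying parts of an exponential sum may be large and almost cancel. We will separate them after removing the small exponents with a rational filter. This filter is a correction of the classical maximally flat filter \cite{Her}.

\begin{lemma}\label{lemfilter}
Let $\sigma>0$, $L:=100\sigma$, and let $\lambda_1,\dots,\lambda_\ell$ have modulus at most $\sigma$. There exists a strictly proper rational function $\phi$, with no poles other than $\pm L$, of order at most $2\ell$, such that $(1-\phi)/\prod_j(z-\lambda_j)$ has no pole in $|z|\leq\sigma$, and
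$$ |\phi(i\xi)|\leq2,\qquad|\xi\phi(i\xi)|\leq2L\qquad(\xi\in\R). $$
\end{lemma}

\begin{proof}
By scaling we assume that $L=1$ and $\sigma=1/100$. Set
$$ \phi_0(z):=\frac1{(1-z^2)^{2\ell}}\sum_{j=0}^{\ell-1}\binom{2\ell}{j}(-z^2)^j,\qquad b(z):=\prod_{j=1}^\ell\frac{z-\lambda_j}{z-1}. $$
The number $\phi_0(i\xi)$ is the probability of more than $\ell$ successes in $2\ell$ independent trials with success probability $1/(1+\xi^2)$. By Markov's inequality, $0\leq\phi_0(i\xi)\leq\min(1,2/(1+\xi^2))$.

On the circle $|z|=2\sigma$, the binomial formula gives
$$ |1-\phi_0|\leq\Big(\frac{4|z|^2}{(1-|z|^2)^2}\Big)^\ell\leq(17\sigma^2)^\ell, $$
while $|b|\geq(\sigma/1.02)^\ell$. Hence $|(1-\phi_0)/b|\leq(18\sigma)^\ell\leq2^{-\ell}$ on this circle. Let $\psi$ be the sum of the principal parts of $(1-\phi_0)/b$ at its poles in $|z|\leq\sigma$. For $|z|\geq4\sigma$,
$$ |\psi(z)|=\Big|\frac1{2\pi i}\int_{|\zeta|=2\sigma}\frac{1-\phi_0(\zeta)}{b(\zeta)}\,\frac{d\zeta}{z-\zeta}\Big|\leq2^{-\ell}\,\frac{4\sigma}{|z|}. $$
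The function $b\psi$ is strictly proper, and its only possible pole is $1$, of order at most $\ell$. We have $|b|\leq2^\ell$ on the imaginary axis and on the circle $|z|=4\sigma$. Using the maximum principle inside this circle, we get $|(b\psi)(i\xi)|\leq\min(1,4\sigma/|\xi|)$.

The function $\phi:=\phi_0+b\psi$ has the required properties, since $(1-\phi)/b=(1-\phi_0)/b-\psi$ has no pole in $|z|\leq\sigma$.
\end{proof}

\begin{proposition}[Weighted Bernstein inequality]\label{propbern}
For every $f\in X_\Lambda$, we have $\Vert\dot f/\varrho\Vert\leq C\Vert f\Vert$.
\end{proposition}

\begin{proof}
Let $\sigma:=1000\nu/T$ and $L:=100\sigma$. Let $\phi$ be given by Lemma~\ref{lemfilter} for the elements of $\Lambda$ of modulus at most $\sigma$, completed with zeros to a list of length $\ell$. Let $\Lambda'$ consist of the elements of $\Lambda$ of modulus larger than $\sigma$, together with $2\ell$ copies of $L$ and $2\ell$ copies of $-L$.

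\textit{\textbf{1.} The group delay of $\Lambda'$.} Since $\tau^*_\Lambda$ is nonincreasing, \eqref{eqnu} gives $\frac\sigma2\min(T,\tau_\Lambda^*(\sigma/2))\leq\nu$. Thus $\tau_\Lambda(\xi)\leq2T/1000$ for $|\xi|\geq\sigma/2$. For $|\xi|\leq\sigma/2$, each $\lambda\in\Lambda$ with $|\lambda|>\sigma$ contributes at most $2/|i\xi-\lambda|\leq4/\sigma$ to the group delay, and these contributions add up to at most $4T/1000$. Finally, the copies of $\pm L$ contribute
$$ \frac{8\ell L}{L^2+\xi^2}\leq\min\Big(\frac{T}{1000},\ \kappa\,\frac{\nu^2}{T\xi^2}\Big). $$
It follows that
\begin{equation}\label{eqprime}
\sup\tau_{\Lambda'}\leq\frac{T}{200}\qquad\text{and}\qquad\tau^*_{\Lambda'}\leq\kappa D .
\end{equation}
In particular, $\Lambda'$ does not meet the imaginary axis.

\textit{\textbf{2.} Decomposition of $f$.} The Laplace transforms $r_0$ and $r_1$ of $f$ and $f(\cdot+T)$ are strictly proper rational functions with denominator $\prod_{\lambda\in\Lambda}(z-\lambda)$. By analytic continuation,
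$$ F(z):=\int_0^Te^{-zt}f(t)\,dt=r_0(z)-e^{-zT}r_1(z). $$
The functions $(1-\phi)r_0$ and $(1-\phi)r_1$ are strictly proper, with denominator $\prod_{\lambda\in\Lambda'}(z-\lambda)$. Let $f_0$, $g_0$, $g_1\in\L^2(\R)$ be the functions whose Fourier transforms are the values at $z=i\xi$ of $\phi F$, $(1-\phi)r_0$ and $(1-\phi)r_1$, respectively. Then
\begin{equation}\label{eqdecomp}
f\,\mathbf 1_{(0,T)}=f_0+g_0-g_1(\cdot-T).
\end{equation}
By Lemma~\ref{lemfilter} and the Plancherel theorem,
\begin{equation}\label{eqplanch}
\Vert\dot f_0\Vert_{\L^2(\R)}\leq2L\Vert f\Vert,\qquad\Vert g_0-g_1(\cdot-T)\Vert_{\L^2(\R)}\leq3\Vert f\Vert .
\end{equation}
Let $j\in\{0,1\}$. By partial fractions, the restriction of $g_j$ to $(0,\infty)$ is an exponential sum whose exponents are the $\lambda\in\Lambda'$ with $\re\lambda<0$. The restriction of $g_j(-\,\cdot)$ to $(0,\infty)$ has the exponents $-\lambda$, for $\lambda\in\Lambda'$ with $\re\lambda>0$. Both lists satisfy the bounds \eqref{eqprime}.

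\textit{\textbf{3.} The two boundary terms do not cancel.} In this step, norms without a specified domain are those of $\L^2(\R)$. By Lemma~\ref{lemdelay}, $\int_\R|t||g_j|^2\leq\frac T{200}\Vert g_j\Vert_{\L^2}^2$, so $\Vert g_j\Vert_{\L^2(|t|>T/2)}\leq\frac1{10}\Vert g_j\Vert_{\L^2}$. Splitting the integral at $T/2$, we get
$$ |\langle g_0,g_1(\cdot-T)\rangle_{\L^2}|\leq\tfrac15\Vert g_0\Vert_{\L^2}\Vert g_1\Vert_{\L^2}. $$
With \eqref{eqplanch}, this gives $\frac45(\Vert g_0\Vert_{\L^2}^2+\Vert g_1\Vert_{\L^2}^2)\leq9\int_0^T|f|^2$.

\textit{\textbf{4.} Conclusion.} We differentiate \eqref{eqdecomp} on $(0,T)$. The term $\Vert\dot f_0/\varrho\Vert$ is at most $C\Vert f\Vert$ by \eqref{eqrho} and \eqref{eqplanch}. Since $\varrho(t)=\max(w(t),w(T-t))$, the two other terms are at most $C\Vert f\Vert$ by Step~3 and Lemma~\ref{lemhalf}, applied to $g_0$ and to $g_1(-\,\cdot)$.
\end{proof}

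We can now prove the upper bound. Let $I$ be a closed interval of the subdivision $h=h_N(\Lambda)$, so that $\delta:=\int_I\varrho\leq6\nu/N$. Let $s$ be the point of $I$ closest to $T/2$. If $t$ is interior to $I$, then $\varrho\leq\varrho(t)$ between $t$ and $s$, and the Cauchy--Schwarz inequality gives
$$ |f(t)-f(s)|^2\leq\varrho(t)\,\delta\int_I|\dot f/\varrho|^2 . $$
We integrate over $t\in I$ and sum over $I$. Since $\Pi_hf$ is the best approximation of $f$ by step functions, Proposition~\ref{propbern} gives
$$ \Vert f-\Pi_hf\Vert\leq\delta\Vert\dot f/\varrho\Vert\leq C\frac\nu N\Vert f\Vert . $$

\subsection{Proof of the lower bound in Theorem~\ref{thmapprox}}

From now on $\overline\Lambda=\Lambda$, $\ell\geq2$, $h\in\Delta_N$ is arbitrary and $\eps:=\eps(\Lambda,h)$. We treat the two terms of \eqref{eqnu} separately. The first lemma will be used when $\nu$ is comparable to $\ell$.

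\begin{lemma}\label{lemarcs}
We have $\eps\geq c\,\dfrac\ell\nu\,\min\Big(1,\dfrac\ell N\Big)$.
\end{lemma}

\begin{proof}
Let $\Phi:[0,T]\to\R^\ell$ have as components a real orthonormal basis of $X_\Lambda$ in $\L^2(0,T)$. Then $\Vert\Phi\Vert^2=\ell$ and, using Proposition~\ref{propbern},
\begin{equation}\label{eqPhi}
\int_0^T|\Phi-\Pi_h\Phi|\,\frac{|\dot\Phi|}{\varrho}\leq\Vert\Phi-\Pi_h\Phi\Vert\,\Vert\dot\Phi/\varrho\Vert\leq C\eps\ell .
\end{equation}
We call \textit{mass} of a set the integral of $|\Phi|^2$ over it. Since $\int_0^T\langle\Phi,e\rangle^2=1$ for every unit vector $e$, a set on which $\Phi$ stays within an angle $\pi/6$ of a fixed direction has mass at most $4/3$.

Let $\theta:=\ell/(60\nu)$, and call $t\in(0,T)$ \textit{good} if $|\Phi(t)|^2\geq\theta\varrho(t)$. The good times form a compact set, whose mass is at least $0.9\,\ell$ by \eqref{eqrho}.

We cover this set by \textit{arcs} as follows. Start at the first good time $t\in(0,T/2]$ and move forward until the first time $t'\leq T/2$ at which $|\Phi(t')-\Phi(t)|=|\Phi(t)|/4$. If there is such a time, the arc $[t,t']$ is \textit{complete}, and we start again at the first good time in $[t',T/2]$, if any. Otherwise the arc is $[t,T/2]$, it is \textit{incomplete}, and we stop. The process is finite, because $\Phi$ is Lipschitz and $|\Phi|$ is bounded from below at good times. We proceed in the same way on $[T/2,T)$, moving backward.

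Along an arc, $\Phi$ stays within an angle $\arcsin(1/4)<\pi/12$ of its starting value. Thus each complete arc has mass at most $4/3$. So has the union of the incomplete arcs, on which $\Phi$ stays within $\pi/6$ of $\Phi(T/2)$. The number $M$ of complete arcs therefore satisfies $\frac43(M+1)\geq0.9\,\ell$. As $\ell\geq2$, we get $M\geq\ell/6$.

Let $(s,s')$ be an interval containing no sampling time. Let $e$ be a unit vector with $\Phi(s')-\Phi(s)=de$, $d\geq0$, and let $y:=\langle\Phi-\Pi_h\Phi,e\rangle$. The increment of $y$ over this interval is $d$, so $\int_s^{s'}|y\dot y|\geq d^2/4$. Hence
$$ |\Phi(s')-\Phi(s)|^2\leq4\int_s^{s'}|\Phi-\Pi_h\Phi|\,|\dot\Phi| . $$
Let $I$ be a complete arc starting at $t$, cut into $k_I$ pieces by the sampling times. On $I$ we have $\varrho\leq\varrho(t)\leq|\Phi(t)|^2/\theta$. The Cauchy--Schwarz inequality over the pieces gives
$$ \frac{|\Phi(t)|^2}{16}\leq4k_I\int_I|\Phi-\Pi_h\Phi|\,|\dot\Phi|\leq\frac{4k_I|\Phi(t)|^2}{\theta}\int_I|\Phi-\Pi_h\Phi|\,\frac{|\dot\Phi|}\varrho . $$
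The arcs have disjoint interiors, so $\sum_Ik_I\leq M+N$. By \eqref{eqPhi},
$$ \frac{\theta M^2}{M+N}\leq\theta\sum_I\frac1{k_I}\leq C\eps\ell . $$
The left-hand side increases with $M$, and $M\geq\ell/6$. The lemma follows.
\end{proof}

The integral in \eqref{eqnu} will be detected by almost periodic oscillations, through the next lemma. For a closed interval $I\subset[0,T]$, let $N_I$ be $2$ plus the number of sampling times interior to $I$.

\begin{lemma}\label{lemtest}
Assume that $\eps\leq1/10$. Let $f\in X_\Lambda$ with $\Vert f\Vert=1$, let $\xi$, $\tau$, $K>0$, and let $I\subset[0,T]$ be a closed interval such that
$$ \Vert\dot f-i\xi f\Vert\leq\frac\xi4,\qquad\int_I|f|^2\geq\frac34,\qquad\int_0^T|f|^4\leq\frac{K}\tau . $$
Then $\xi\tau\leq256\,K\eps N_I$.
\end{lemma}

\begin{proof}
Let $P$ consist of the endpoints of $I$ and the sampling times in $I$, and let $\delta:=\tau/(32KN_I)$. Set $\chi:=\min(1,\mathrm{dist}(\cdot,P)/\delta)$ on $I$, and $\chi:=0$ elsewhere. The set $\{t\in I\mid\chi(t)<1\}$ has measure at most $2\delta N_I$, so the integral of $|f|^2$ over it is at most $(2\delta N_IK/\tau)^{1/2}=1/4$. Hence $\int\chi|f|^2\geq1/2$, and $|\int\chi\dot f\bar f|\geq\xi/2-\xi/4$.

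Since $\chi$ vanishes at all sampling times, an integration by parts on each sampling interval gives
$$ \frac\xi4\leq\Big|\int_0^T(f-\Pi_hf)\,\frac{d}{dt}(\chi\bar f)\Big|\leq\eps\Big(\frac{5\xi}4+\frac1\delta\Big)\leq\frac\xi8+\frac\eps\delta . $$
Thus $\xi\delta\leq8\eps$.
\end{proof}

\begin{lemma}\label{lemosc}
If $\eps\leq1/10$, then $\nu\leq C_0(\ell+\eps N)$.
\end{lemma}

\begin{proof}
\textit{\textbf{1.} Clusters.} For $k\in\Z$, let $\beta_k:=(9/8)^k$. Consider the $\lambda\in\Lambda$ such that
$$ \beta_k\leq\im\lambda<\beta_{k+1}\qquad\text{and}\qquad|\re\lambda|\leq\beta_k/8 . $$
Those with $\re\lambda\leq0$ form a list $\Lambda_k^-$, and the other ones form a list $\Lambda_k^+$. An exponent that belongs neither to these lists nor to their conjugates satisfies $|\im\lambda|\leq9|\re\lambda|$, so $\nu(\{\lambda\},T)\leq C$ by \eqref{eqbasic}. By subadditivity and \eqref{eqbasic},
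$$ \nu\leq C\ell+C\sum_{k,\pm}\beta_k\min\big(T,\sup\tau_{\Lambda_k^\pm}\big). $$
Time reversal replaces $\Lambda$ with $-\overline\Lambda$ and does not change $\eps$. It is therefore enough to prove that
\begin{equation}\label{eqgoal}
\sum_k\beta_k\min(T,\tau_k)\leq C\eps(\ell+N),\qquad\text{where }\tau_k:=\sup\tau_{\Lambda_k^-}.
\end{equation}

\textit{\textbf{2.} A test function.} Let $\Sigma=(\lambda_j)$ be a nonempty sublist of $\Lambda_k^-$ such that $\tau:=\sup\tau_\Sigma\leq T/8$. We claim that, for some absolute $c_1\in(0,1)$,
\begin{equation}\label{eqclaim}
\beta_k\tau\leq C\eps N_{[c_1\tau,8\tau]} .
\end{equation}
Since $\tau$ is finite, all $\alpha_j:=-\re\lambda_j$ are positive. The supremum $\tau$ is attained at some $\xi\in[\beta_k,\beta_{k+1}]$, and $|i\xi-\lambda_j|^2\leq\xi^2/32$ for every $j$. Let $\Theta=\prod_jb_j$ be the Blaschke product of Section~\ref{sechalf}, where $b_j(z)=1-2\alpha_j/(z-\lambda_j)$. Define $f\in X_\Sigma$ by
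$$ \hat f(z):=\frac{\Theta(z)-\Theta(i\xi)}{z-i\xi}. $$
Since $f(0)=1-\Theta(i\xi)$, the Laplace transform of $\dot f-i\xi f$ is $\Theta-1$.

The Takenaka--Malmquist functions $e_j:=\sqrt{2\alpha_j}\,b_1\cdots b_{j-1}/(z-\lambda_j)$ are orthonormal in $\mathcal H^2$. By telescoping,
$$ \hat f=\sum_j\frac{\sqrt{2\alpha_j}}{i\xi-\lambda_j}\Big(\prod_{j'>j}b_{j'}(i\xi)\Big)e_j,\qquad\Theta-1=-\sum_j\sqrt{2\alpha_j}\,e_j . $$
Consequently,
$$ \Vert f\Vert_+^2=\tau_\Sigma(\xi)=\tau,\qquad\Vert\dot f-i\xi f\Vert_+^2=\sum_j2\alpha_j\leq\frac{\xi^2}{32}\,\tau . $$

Next, $|\Theta'|\leq\tau$ on the imaginary axis, so $|\hat f(i\xi')|\leq\min(\tau,2/|\xi'-\xi|)$. The Hausdorff--Young inequality gives $\int_0^\infty|f|^4\leq C\tau$. By the Cauchy--Schwarz inequality, $\int_0^{c_1\tau}|f|^2\leq\tau/8$ if $c_1$ is small enough. By Lemma~\ref{lemdelay}, $\int_{8\tau}^\infty|f|^2\leq\tau/8$. The interval $I:=[c_1\tau,8\tau]\subset[0,T]$ thus satisfies
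$$ \tfrac34\tau\leq\int_I|f|^2\leq\Vert f\Vert^2\leq\tau . $$
Lemma~\ref{lemtest} applies to $f/\Vert f\Vert$ with an absolute constant $K$, and \eqref{eqclaim} follows.

\textit{\textbf{3.} Clusters with $\tau_k>T/8$.} We show that $\beta_kT\leq C\eps N$ for such $k$. Note that $N_I\leq2N$ for every $I$.

If some $\lambda\in\Lambda_k^-$ satisfies $|\re\lambda|\leq32/T$, we apply Lemma~\ref{lemtest} to the normalized function $e^{\lambda t}$, with $\xi=\im\lambda$, $I=[0,T]$, $\tau=T$ and an absolute constant $K$. Otherwise, each element of $\Lambda_k^-$ has a group delay of at most $T/16$. Adding these elements one at a time, we find a sublist $\Sigma$ with $T/16<\sup\tau_\Sigma\leq T/8$, and we use \eqref{eqclaim}.

Since $(\beta_k)$ is geometric, these clusters contribute at most $C\eps N$ to \eqref{eqgoal}.

\textit{\textbf{4.} Clusters with $0<\tau_k\leq T/8$.} We group them according to the integer $j$ such that $2^j\leq\tau_k<2^{j+1}$. There are at most $\ell$ nonempty groups. Within a group, $\sum\beta_k\tau_k$ is at most $C$ times the term with the largest $k$. By \eqref{eqclaim}, it is therefore at most
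$$ C\eps\Big(2+\#\big\{i\mid c_12^j\leq s_i\leq2^{j+4}\big\}\Big). $$
Each sampling time is counted for at most $C$ values of $j$. Summing over the groups completes the proof of \eqref{eqgoal}.
\end{proof}

We can now conclude. If $\eps>1/10$, the lower bound of Theorem~\ref{thmapprox} holds. If $\nu\leq2C_0\ell$, it follows from Lemma~\ref{lemarcs}. In the remaining case, Lemma~\ref{lemosc} gives $\nu\leq\nu/2+C_0\eps N$, that is, $\eps\geq\nu/(2C_0N)$. Theorem~\ref{thmapprox} is proved.

\section{Conclusion}

For controllable single-input autonomous systems of dimension at least two with no running cost on the state, we have determined, up to absolute constants, the number of sampling times that guarantees a small prescribed relative loss. This number, and a subdivision that achieves it, are computed from the eigenvalues and the horizon. For several inputs, or with a running cost on the state, we have obtained upper bounds only.

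With several inputs, the eigenvalues alone cannot give the exact order, since independent subsystems can share the same sampling times. It would be interesting to know whether a matrix-valued group delay does. With a running cost on the state, the last example of Section~\ref{secex} shows that $\nu(\Lambda_H,T)$ alone does not bound the loss, and the exact order is open.

Finally, our constants are large. A controllable single-input system needs at least $n$ sampling intervals in order to reach every state. When the spectrum is real and $W=0$, we do not know whether $n+1$ well-chosen intervals always keep the cost within an absolute factor of the optimal permanent cost.

\end{document}
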